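# A short convergence proof for stochastic dual dynamic programming with stagewise-dependent objective uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Downward, Dowson and Baucke that stochastic dual dynamic programming with saddle-cuts almost surely reaches an optimal policy in finitely many iterations. The setting is theirs: solvable linear stage problems, objective coefficients driven by finite stagewise independent noise, independent sampling with every scenario possible, and constants chosen so that the cuts give lower bounds. Instead of showing that only finitely many cuts can arise, we apply the pigeonhole principle to the active constraints of the current policy. Neither extreme point solutions nor consistent tie-breaking is needed.

*Keywords:* stochastic programming, multistage, SDDP, saddle-cuts, finite convergence

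## 1. Introduction

This paper concerns the convergence of stochastic dual dynamic programming (SDDP) [1] on linear problems whose cost coefficients follow a process such as an auto-regression. Downward, Dowson and Baucke [2] solve these problems by carrying the coefficients as an additional state and bounding the cost-to-go with the saddle-cuts of [3]. Their main result [2, Theorem 2] assumes finite noise, solvable stage problems and suitable bounding constants. It states that, with randomly sampled scenarios, the method almost surely finds an optimal policy in finitely many iterations.

Such results are usually proved by the method of Philpott and Guan [4]. One induction over the stages shows that extreme point dual solutions can produce only finitely many cuts. A second shows that, once the cuts have stopped changing, the approximations are exact along the policy. In [2] this is done for a variant that cycles through the scenarios, and is transferred to random sampling by a restart argument and the second Borel–Cantelli lemma. The most direct versions we know, for ordinary cuts, are those of Shapiro [5] and of Guigues and Bandarra [6]. They need no cyclic variant, but still rest on the finiteness of the set of cuts and the recurrence of every scenario.

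We replace the two inductions and the recurrence argument by one count. Take a deepest node of the scenario tree at which the approximation underestimates the cost of the current policy. If the sample visits this node, the new cut removes the error there for *every* policy with the same active constraints. There are finitely many nodes and active sets, so this can happen only a bounded number of times. The only preparation needed is that the cuts give lower bounds, which we also prove.

Several ingredients are borrowed. The lower bound comes from the supergradient argument of [2, Lemma 2] and [3], applied directly at an arbitrary point. A deepest inexact node is used by Zou, Ahmed and Sun [7], whose proof requires a finite family of cuts. Counting cells or faces in place of cuts is known for cutting-plane methods on one fixed polyhedral function; see [8], and [9, Appendix A.2] for a recent instance. Bounding the expected number of unsatisfactory iterations is familiar from complexity analyses with a positive tolerance [10; 11]. Our contribution is to make the count on the polyhedron of feasible policies. This polyhedron stays fixed while the stage problems change, so there is no need to wait for them to settle.

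Section 2 states the problem and Section 3 proves the lower bound. Section 4 recalls the algorithm and proves convergence. Section 5 relates our condition on the bounding constants to the wording in [2], and Section 6 concludes.

## 2. Formulation

The initial states $x_0,y_0$ are given. In stage $t\in\{1,\dots,T\}$ a noise outcome $\omega\in\Omega_t$ is observed, where $\Omega_1=\{\omega_1\}$. The objective-state $y_t$ is then updated, and a decision $x_t$ is chosen, subject to

$$
y_t=B_t^{\omega}y_{t-1}+b_t^{\omega},\qquad A_t^{\omega}x_t+a_t^{\omega}\ge x_{t-1}. \tag{1}
$$

The stage costs $y_t^\top Q_tx_t$. The matrices need not be square. As in [2], we assume the following.

* **(A1)** Each $\Omega_t$ is finite. Outcomes of probability zero are discarded.
* **(A2)** The outcomes in different stages are independent.
* **(A3)** The stage problems have optimal solutions at all reachable states.

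In (A3) we include the approximate stage problems of Section 4, since otherwise the algorithm is undefined. Their solvability is automatic when the reachable states are bounded, as they are taken to be in [2, Section 3].

Let $X_t$ be the set of decisions $x_t$ reachable under some sequence of outcomes, and let $Y_t$ be the finite set of possible values of $y_t$. A step (1) from any point of $X_{t-1}\times Y_{t-1}$ ends in $X_t\times Y_t$.

The histories $h=(\omega_1,\dots,\omega_t)$ are the nodes of a finite tree $\mathcal H$. Its root is $r=(\omega_1)$ and its leaves are the *scenarios*. A node $h$ of stage $t$ determines an objective-state $y_h$, and if $t<T$ it has children $h\omega$, $\omega\in\Omega_{t+1}$.

A *policy* is a vector $z=(z_h)_{h\in\mathcal H}$ with one decision for each node. Imposing the inequalities in (1) at every node defines the polyhedron $P$ of feasible policies. Let $m$ be the total number of these scalar inequalities. The *active set* of $z\in P$ is the set of those that $z$ satisfies with equality.

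The expected cost of $z$ after a node $h$ of stage $t$ is a linear function $C_h(z)$. It is zero if $t=T$, and otherwise

$$
C_h(z)=\mathbb E_{\omega\in\Omega_{t+1}}\left[y_{h\omega}^\top Q_{t+1}z_{h\omega}+C_{h\omega}(z)\right]. \tag{2}
$$

The problem to be solved is

$$
\mathbf{SP}:\qquad \min_{z\in P}\ \ y_r^\top Q_1z_r+C_r(z).
$$

Let $\mathcal V_{t+1}(x,y)$ be the infimum of the expected cost of stages $t+1,\dots,T$ over all feasible non-anticipative plans starting from $(x_t,y_t)=(x,y)$. Then $\mathcal V_{T+1}=0$, and conditioning on the next outcome gives the usual recursion

$$
\mathcal V_t(x_{t-1},y_{t-1})=\mathbb E_{\omega\in\Omega_t}\left[\inf\left\{y_t^\top Q_tx_t+\mathcal V_{t+1}(x_t,y_t):\ (1)\text{ holds}\right\}\right]. \tag{3}
$$

The part of a feasible policy that follows a node $h$ of stage $t$ is one such plan, so

$$
\mathcal V_{t+1}(z_h,y_h)\le C_h(z),\qquad z\in P. \tag{4}
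$$

## 3. Lower bounds from saddle-cuts

A *saddle-cut* for stage $t<T$ is a pair $(\bar y,\ell)$, where $\bar y\in Y_t$ and $\ell$ is an affine function. It is *valid* if $\ell(x)\le\mathcal V_{t+1}(x,\bar y)$ for all $x\in X_t$. A finite set $\mathcal G$ of saddle-cuts defines the approximation

$$
\begin{aligned}
\mathcal R_{\mathcal G}(x,y)=\min_{\mu,\varphi}\quad & y^\top\mu+\varphi\\
\text{subject to}\quad & \bar y^\top\mu+\varphi\ge\ell(x),\quad (\bar y,\ell)\in\mathcal G,\\
& \varphi\ge\sigma,\quad \|\mu\|_\infty\le\nu .
\end{aligned} \tag{5}
$$

Adding cuts cannot decrease $\mathcal R_{\mathcal G}$, and the constraints show directly that

$$
\mathcal R_{\mathcal G}(x,\bar y)\ge\ell(x),\qquad(\bar y,\ell)\in\mathcal G. \tag{6}
$$

The algorithm of [2] requires $\nu\ge0$ to be a Lipschitz bound and $\sigma$ to be sufficiently small. We use this requirement in the following precise form, discussed in Section 5.

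* **(A4)** For each $t<T$ there is a convex set $\mathcal Y_t\supseteq Y_t$ with this property. For every $x\in X_t$, the function $\mathcal V_{t+1}(x,\cdot)$ is finite and $\nu$-Lipschitz on $\mathcal Y_t$ in the norm $\|\cdot\|_1$, and $\sigma\le\mathcal V_{t+1}(x,w)-\nu\|w\|_1$ for some $w\in\mathcal Y_t$.

**Lemma 1.** *Under (A1)–(A4), if $\mathcal G$ is a finite set of valid saddle-cuts for stage $t$, then $\mathcal R_{\mathcal G}\le\mathcal V_{t+1}$ on $X_t\times Y_t$.*

*Proof.* Fix $(x,y)\in X_t\times Y_t$, and let $f$ be the restriction of $\mathcal V_{t+1}(x,\cdot)$ to $\mathcal Y_t$. The set of feasible plans does not depend on the starting objective-state, and the cost of each plan is affine in it. So $f$ is an infimum of affine functions, and is concave.

Being concave and $\nu$-Lipschitz, $f$ has a supergradient $\mu$ at $y$ with $\|\mu\|_\infty\le\nu$. (This includes boundary points: take a supergradient of $u\mapsto\sup_{v\in\mathcal Y_t}\{f(v)-\nu\|u-v\|_1\}$, which is a concave $\nu$-Lipschitz extension of $f$ to the whole space.) With $\varphi=f(y)-y^\top\mu$, we have

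$$
v^\top\mu+\varphi\ge f(v),\qquad v\in\mathcal Y_t.
$$

Taking $v=\bar y$ shows that $(\mu,\varphi)$ satisfies each cut constraint in (5). Taking $v=w$ gives $\varphi\ge f(w)-\nu\|w\|_1\ge\sigma$. Hence $(\mu,\varphi)$ is feasible, and its objective value is $f(y)$. □

## 4. The algorithm and its convergence

Let $\mathcal R_t^k$ be the function (5) defined by the cuts added to stage $t$ before iteration $k$, and put $\mathcal R_T^k=0$. The approximate stage problem is

$$
\mathbf{AP}_t^k:\qquad\theta_t^k(x_{t-1},y_{t-1},\omega)=\min\left\{y_t^\top Q_tx_t+\mathcal R_t^k(x_t,y_t):\ (1)\text{ holds}\right\}.
$$

Substituting (5) makes this a linear program in which $x_{t-1}$ appears only on the right-hand side.

**Algorithm 1** (Algorithm 1(b) of [2]). Start with no cuts. For $k=1,2,\dots$, perform these steps.

1. *Sampling.* Draw a scenario $s_k$, independently of the past, with each scenario having probability at least $q>0$.
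2. *Forward pass.* Starting from $(x_0,y_0)$, solve $\mathbf{AP}_t^k$ along $s_k$ for $t=1,\dots,T-1$, obtaining states $(x_t^k,y_t^k)$.
3. *Backward pass.* For $t=T-1,\dots,1$, solve the updated problem $\mathbf{AP}_{t+1}^{k+1}$ at $(x_t^k,y_t^k,\omega)$ for every $\omega\in\Omega_{t+1}$. Let $\pi^\omega$ be an optimal dual vector for the inequalities in (1). Add to stage $t$ the cut $(y_t^k,\ell_t^k)$, where

$$
\ell_t^k(x)=\mathbb E_{\omega\in\Omega_{t+1}}\left[\theta_{t+1}^{k+1}(x_t^k,y_t^k,\omega)+(\pi^\omega)^\top(x-x_t^k)\right]. \tag{7}
$$

In [2] the solver returns extreme points. Here it may return any optimal primal and dual solutions, and its choice may depend on all its earlier calls, as it does with warm starts. If it is randomized, we condition on its seed, taken to be independent of the samples.

The *policy of iteration $k$* is the vector $z^k\in P$ of decisions that the forward pass, continued to stage $T$, would make. That is, $z_h^k$ is the decision returned at $h$ if $s_k$ passes through $h$. The solver is not shown later outcomes, so this is well defined, and $z^k$ is determined by $s_1,\dots,s_{k-1}$.

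**Lemma 2.** *Under (A1)–(A4), $\mathcal R_t^k(z_h,y_h)\le C_h(z)$ for every iteration $k$, every node $h$ of stage $t$, and every $z\in P$.*

*Proof.* By (4), it suffices to show that $\mathcal R_t^k\le\mathcal V_{t+1}$ on $X_t\times Y_t$ for all $k$. For $t=T$ both sides vanish. If the claim holds for $t+1$, then for all $k$ and all $x\in X_t$,

$$
\ell_t^k(x)\le\mathbb E_\omega\left[\theta_{t+1}^{k+1}(x,y_t^k,\omega)\right]\le\mathcal V_{t+1}(x,y_t^k).
$$

The first inequality is linear programming duality, and the second follows from the hypothesis and (3). So all cuts of stage $t$ are valid, and Lemma 1 gives the claim for $t$. □

We can now prove [2, Theorem 2].

**Theorem 1.** *Under (A1)–(A4), with probability 1 there is a finite $K$ such that, for all $k\ge K$, the policy $z^k$ of Algorithm 1 is optimal for* **SP** *and the lower bound $\theta_1^k(x_0,y_0,\omega_1)$ equals the optimal value.*

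*Proof.* Call a node $h$ of stage $t$ *exact* in iteration $k$ if $\mathcal R_t^k(z_h^k,y_h)=C_h(z^k)$. Leaves are always exact. If the root is exact, then Lemma 2 gives, for every $z\in P$,

$$
y_r^\top Q_1z_r^k+C_r(z^k)=\theta_1^k(x_0,y_0,\omega_1)\le y_r^\top Q_1z_r+\mathcal R_1^k(z_r,y_r)\le y_r^\top Q_1z_r+C_r(z),
$$

so both conclusions hold in iteration $k$. It therefore suffices to show that, almost surely, only finitely many iterations have an inexact node.

Call such an iteration $k$ *bad*, and let $h_k$ be its deepest inexact node, with ties broken by a fixed order. Call a bad iteration a *hit* if $s_k$ passes through $h_k$.

Let $j$ be a hit, and let $h=h_j$ have stage $t<T$. Then $(x_t^j,y_t^j)=(z_h^j,y_h)$. Consider the affine function $g(z)=C_h(z)-\ell_t^j(z_h)$. By Lemma 2 and (6),

$$
0\le C_h(z)-\mathcal R_t^k(z_h,y_h)\le g(z),\qquad z\in P,\ k>j. \tag{8}
$$

Adding cuts cannot decrease $\theta_{t+1}$, and the children of $h$ are exact in iteration $j$. So (7) and (2) give

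$$
\ell_t^j(z_h^j)\ge\mathbb E_\omega\left[\theta_{t+1}^j(z_h^j,y_h,\omega)\right]=\mathbb E_\omega\left[y_{h\omega}^\top Q_{t+1}z_{h\omega}^j+C_{h\omega}(z^j)\right]=C_h(z^j).
$$

Thus $g\ge0$ on $P$ and $g(z^j)=0$.

Suppose that a later policy $z^k$ has the same active set as $z^j$. For small $\varepsilon>0$ the point $z^j+\varepsilon(z^j-z^k)$ lies in $P$, since the active constraints remain equalities and the others have slack. The value of $g$ there is $-\varepsilon g(z^k)$. Hence $g(z^k)\le0$, and by (8) the node $h$ is exact in iteration $k$. It follows that no two hits have both the same node and the same active set. There are therefore at most $|\mathcal H|2^m$ hits.

Finally, $s_1,\dots,s_{k-1}$ determine whether iteration $k$ is bad and, if so, the node $h_k$. The independent sample $s_k$ passes through that node with probability at least $q$. Therefore

$$
\mathbb E[\text{number of bad iterations}]=\sum_k\mathbb P(k\text{ is bad})\le\frac1q\sum_k\mathbb P(k\text{ is a hit})\le\frac{|\mathcal H|2^m}{q}.
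$$

A count with finite expectation is almost surely finite. □

The algorithm specifies no rule for breaking ties, so the solver may keep moving between optimal policies. If ties are broken by a fixed order, the policy itself also stops changing.

**Corollary 1.** *Assume (A1)–(A4), and suppose that the decision returned at each node is the least optimal $x_t$ in a fixed total order. Then, with probability 1, $z^k$ is the same optimal policy for all large $k$.*

*Proof.* Let $j$ and $k$ be iterations that are not bad. We show that $z^j=z^k$ by descending the tree. Let $h$ be a node of stage $t$ that both policies enter from the same state, and let $\theta^j,\theta^k$ be the optimal values of the two problems solved there. By Lemma 2 and exactness,

$$
\theta^j\le y_h^\top Q_tz_h^k+\mathcal R_t^j(z_h^k,y_h)\le y_h^\top Q_tz_h^k+C_h(z^k)=\theta^k.
$$

The same holds with $j$ and $k$ exchanged, so equality holds throughout. Both $z_h^j$ and $z_h^k$ thus solve both problems, and the tie-breaking rule gives $z_h^j=z_h^k$. □

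## 5. Choice of the bounding constants

The algorithm in [2] takes $\nu$ above the Lipschitz constants of the cost-to-go functions and $\sigma$ below their values. The accompanying text asks that $\sigma$ be small enough to give a valid lower bound.

If these two bounds hold for all $y$, or just on a convex set containing $Y_t$ and the origin, then (A4) holds with $w=0$. If they are known only on the convex hull of $Y_t$, then (A4) holds once $\sigma$ is lowered by $\nu\max_t\max_{y\in Y_t}\|y\|_1$. Moreover, (A4) enters only through Lemma 1. Theorem 1 therefore also holds for any other constants that keep $\mathcal R_t^k\le\mathcal V_{t+1}$ on $X_t\times Y_t$.

It is not enough for $\sigma$ to lie below the cost-to-go at reachable states alone, because in (5) it bounds the intercept $\varphi$. To see this, take $T=3$ with the following stages.

* Stage 1 has no cost and fixes $x_1=0\in\mathbb R^2$, so that (1) can express two bounds on $x_2$.
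* In stage 2, $y_2$ is 1 or 2 with equal probability, and $x_2\in[0,1]$ costs $-y_2x_2/4$.
* In stage 3, $y_3=y_2-1$, and $x_3\ge x_2$ costs $y_3x_3$.

Then $\mathcal V_3(x,y)=(y-1)x$ on $[0,1]\times[1,2]$, and the only optimal decision when $y_2=1$ is $x_2=1$. Take $\nu=2$ and $\sigma=-1/4$. Every reachable value of $\mathcal V_1,\mathcal V_2,\mathcal V_3$ is at least $-1/8>\sigma$.

The only cuts that stage 2 can receive are $\mu+\varphi\ge0$ and $2\mu+\varphi\ge x_2$. Once the second is present, averaging it with $\varphi\ge-1/4$ gives $\mu+\varphi\ge x_2/2-1/8$. When $y_2=1$, the approximate objective is then at least $1/8$ at $x_2=1$, while $(x_2,\mu,\varphi)=(0,0,0)$ is feasible with value 0. The optimal decision is never chosen again. Thus the requirement that $\sigma$ be sufficiently small must allow for the intercept, as (A4) does.

## 6. Conclusions

Under (A1)–(A4) and independent sampling, the almost sure finite convergence of SDDP with objective-states follows from the validity of the cuts and one pigeonhole argument. A cut made at a deepest inexact node settles that node for an entire active set. The proof does not need the cuts to be finite in number or to stop changing, so it also covers solvers that return non-extreme solutions or break ties differently over time. The resulting bound $|\mathcal H|2^m/q$ on the expected number of iterations with a suboptimal policy establishes finiteness, but is far too large to predict running times.
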